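# Replacement assignments for critical edge problems: lower bounds and exact worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a complete bipartite graph with $n$ vertices on each side and costs on the edges, $k$ Most Vital Edges Assignment asks for $k$ deletions that make the cheapest remaining assignment as expensive as possible. Min Edge Blocker Assignment asks for the fewest deletions that raise its cost to a threshold. Bazgan, Toubaline and Vanderpooten solve both problems by listing $1+n+\dots+n^k$ assignments, which include an optimal one for every set of at most $k$ deleted edges ($k=n-1$ for the blocker). We determine how far this list can be shortened.

In the worst case, the shortest such list has exactly as many members as there are permutations of $n$ elements with at most $k$ inversions. This is $\Theta(4^n/\sqrt n)$ for $k=n-1$. Moreover, on *every* instance whose assignments have distinct costs, the shortest list has $(2n/k)^{\Theta(k)}$ members for $2\le k\le n-1$, and $\Omega((27/16)^n)$ members for $k=n-1$. We also show that covering formulations of the blocker problem need $4^{n-o(n)}$ constraints in the worst case, and that $4^n$ suffice. The bounds use no complexity assumption. They count assignments, and do not bound the running time of arbitrary algorithms.

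**Keywords:** most vital edges, min edge blocker, assignment problem, lower bounds, representative families, inversions.

## 1 Introduction

Assignments of crews to tasks, or of terminals to channels, are often planned in the knowledge that a few links may fail. To measure the exposure of such a plan, one looks for the $k$ links whose loss is most expensive (the *$k$ most vital edges*), or for the fewest links whose loss pushes the cost to a given level (a *min edge blocker*). Standard exact methods delete some edges, compute the assignment that replaces the current one, and repeat. This paper asks how many different replacement assignments such methods have to meet.

Bazgan, Toubaline and Vanderpooten [3] proved constant-factor inapproximability for both problems. They solved them with a search tree, in time $O(n^{k+2})$ and $O(n^{n+1})$ respectively, and asked for better exact algorithms. The related problem of lowering the matching number of a bipartite graph by $k$ deletions is NP-hard and W[1]-hard in $k$ [13, 9].

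The search tree of [3] produces what we call a *$k$-list*: a set of assignments containing an optimal replacement for every set of at most $k$ deleted edges. Such lists are known in parameterized complexity as weighted representative families [6]. By the skew version [7] of Bollobás's set-pair theorem [4], $\binom{n+k}{k}$ members suffice for any weighted family of $n$-element sets. This is the best earlier upper bound that we know for assignments, and we know of no earlier lower bound specific to them. The closest use of polynomials on permutations is by Hegedüs and Károlyi [10], who showed that $\binom n2$ hyperplanes are needed to cover all vertices of the permutohedron but one.

Section 2 contains definitions. In Section 3 we construct costs for which every $k$-list contains all permutations with at most $k$ inversions, and we prove two lower bounds valid for all instances without ties. In Section 4 we show that the construction is exactly extremal, and we draw consequences for methods based on covering constraints. Section 5 concludes.

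## 2 Basic concepts and preliminary results

Let $G=(V_1\cup V_2,E)$ be complete bipartite. We call the vertices of $V_1$ *rows* and those of $V_2$ *columns*, and number both from $1$ to $n$. Edge $(i,j)$ has cost $c_{ij}$. An assignment $a$ is viewed both as a permutation and as the edge set $\{(i,a(i))\}$, and its cost is $c(a)$. It *avoids* $S\subseteq E$ if $a\cap S=\emptyset$, and *meets* $S$ otherwise.

We write $val(S)$ for the minimum cost of an assignment avoiding $S$, with $val(S)=\infty$ if there is none. This value is finite when $|S|\le n-1$ [3, Lemma 1], and infinite when $S$ contains a whole row.

**$k$ Most Vital Edges Assignment**
**Input:** $G$, costs $c$, and an integer $k\le n-1$.
**Output:** A set $S$ of $k$ edges maximizing $val(S)$.

**Min Edge Blocker Assignment**
**Input:** $G$, costs $c$, and a threshold $U$.
**Output:** A smallest set $S$ of edges with $val(S)\ge U$.

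A *$k$-list* is a set of assignments that contains a minimum cost assignment of $G-S$ whenever $|S|\le k$ and $val(S)<\infty$. We denote by $N_k(c)$ the minimum size of a $k$-list. It is nondecreasing in $k$.

In the search tree of [3], each node holds an assignment that is optimal for the deletions made so far, and has one child for each edge of that assignment. The assignments at levels $0,\dots,k$ form a $k$-list. Indeed, given $S$, start at the root and, while the current assignment meets $S$, move to a child that deletes a common edge. The assignment reached avoids $S$ and is optimal for a subset of $S$, hence for $S$. So the tree computes at least $N_k(c)$ different assignments, even if all repetitions are removed.

We call $c$ *tie-free* if the $n!$ assignments have distinct costs. Independent continuous random costs are tie-free almost surely. Integer costs become tie-free when ties are broken by adding $2^{-\ell}$ to the cost of the $\ell$-th edge.

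An *inversion* of $a$ is a pair $i<\ell$ with $a(i)>a(\ell)$. Let $I(n,k)$ be the number of permutations of $n$ elements with at most $k$ inversions. Recording the number $d_i$ of inversions with first index $i$ gives the classical inversion table bijection [12], so

$$I(n,k)=\bigl|\{(d_1,\dots,d_n)\in\mathbb Z^n:\ 0\le d_i\le n-i,\ \textstyle\sum_i d_i\le k\}\bigr|. \tag{1}$$

**Lemma 1** *For $1\le k\le n-1$, we have $\frac12\binom{n+k-1}{k}\le I(n,k)\le\binom{n+k-1}{k}$. In particular, $I(n,n-1)=\Theta(4^n/\sqrt n)$.*

**Proof:** There are $b_s=\binom{n+s-1}{s}$ nonnegative integer vectors $(d_1,\dots,d_{n-1})$ with sum at most $s$. Since $d_n=0$ in (1), this gives the upper bound.

For $1\le s\le n-1$ we have $b_{s-1}/b_s=s/(n+s-1)\le\frac12$. Put $b_s=0$ for $s<0$. The number of vectors with sum at most $k$ that violate $d_{n-j}\le j$ is $b_{k-j-1}\le 2^{-j-1}b_k$. Summing over $j\ge1$ shows that at most $b_k/2$ vectors are lost. □

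**Lemma 2** *If $c$ is tie-free, then the two perfect matchings of any cycle of $G$ have different costs.*

**Proof:** Complete both by the same matching of the remaining vertices. This gives two different assignments, whose costs differ. □

We also use the standard *triangular criterion*. If functions $p_1,\dots,p_m$ and points $y_1,\dots,y_m$ satisfy $p_s(y_s)\ne0$ for all $s$, and $p_s(y_r)=0$ for $r<s$, then the functions are linearly independent.

## 3 Lower bounds

We first describe the construction that will turn out to be the worst case. Let

$$c^*_{ij}=(j-1)\,n^{\,n-i}.$$

The base-$n$ digits of $c^*(a)$ are $a(1)-1,\dots,a(n)-1$. Thus $c^*$ is tie-free and orders the assignments lexicographically. With each assignment $a$ we associate its Rothe diagram [12]

$$D(a)=\{(i,a(\ell)):\ i<\ell,\ a(i)>a(\ell)\},$$

which has one edge per inversion of $a$.

**Lemma 3** *The assignment $a$ avoids $D(a)$, and every assignment cheaper than $a$ under $c^*$ meets $D(a)$.*

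**Proof:** The first claim is immediate. Let $a'$ be cheaper than $a$, and let $i$ be the first row where they differ, so that $a'(i)<a(i)$. Column $a'(i)$ is not used by $a$ in rows $1,\dots,i$. Hence $a'(i)=a(\ell)$ for some $\ell>i$, and $(i,a'(i))\in D(a)$. □

**Theorem 1** *For all $n\ge1$ and $k\ge0$, we have $N_k(c^*)\ge I(n,k)$.*

**Proof:** By Lemma 3, $a$ is the only minimum cost assignment of $G-D(a)$. Every $k$-list therefore contains all assignments with at most $k$ inversions. □

One might hope that such growth needs specially designed costs. The next theorem shows that it occurs on every tie-free instance, up to a constant factor in the exponent. The idea is to encode an arbitrary set of $\lfloor k/2\rfloor$ rows by three members of the list.

**Theorem 2** *If $c$ is tie-free and $2\le k\le n-1$, then*

$$N_k(c)\ \ge\ (n/k)^{\lfloor k/2\rfloor/3}.$$

**Proof:** Let $L$ be a $k$-list, let $t=\lfloor k/2\rfloor$, and let $T$ be any set of $t$ rows. Call a triple of assignments *admissible* if it uses three different edges at every row of $T$. Admissible triples exist since $n\ge3$. Fix one, $(a_1,a_2,a_3)$, of minimum total cost.

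All three assignments belong to $L$. Indeed, let $S$ consist of the $2t\le k$ edges used by $a_2$ and $a_3$ at the rows of $T$. Then $a_1$ avoids $S$, and replacing $a_1$ by any assignment that avoids $S$ keeps the triple admissible. So $a_1$ is the unique minimum cost assignment of $G-S$. The same argument applies to $a_2$ and $a_3$.

Let $H$ be the simple graph $a_1\cup a_2\cup a_3$. The *multiplicity* of an edge is the number of the three assignments that contain it. We claim that $H-T$ is a forest.

Suppose it contains a cycle. By Lemma 2, one perfect matching of the cycle is cheaper than the other. Raise the multiplicities by one on the cheaper matching and lower them by one on the other. We obtain a 3-regular bipartite multigraph of smaller total cost, in which each row of $T$ still has three different edges. By König's edge colouring theorem, it splits into three assignments. They form a cheaper admissible triple, a contradiction.

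Let $Q\supseteq T$ be the set of rows of degree 3 in $H$. The edges of multiplicity 3 are isolated in $H$, and we discard them together with their endpoints. This leaves $m$ rows and $m$ columns, for some $m\ge t$. Every remaining row has degree 2 or 3, so $2m+|Q|$ edges remain. Deleting $T$ now gives a forest with $2m-t$ vertices and $2m+|Q|-3t$ edges. Hence

$$2m+|Q|-3t\le 2m-t-1,\qquad\text{that is,}\qquad |Q|\le 2t-1.$$

The triple determines $Q$, so it is chosen for at most $\binom{2t-1}{t}$ sets $T$. Therefore

$$|L|^3\ \ge\ \binom nt\Big/\binom{2t-1}{t}\ =\ \prod_{i=0}^{t-1}\frac{n-i}{2t-1-i}\ \ge\ \Bigl(\frac nk\Bigr)^{t}.\qquad\square$$

The hypothesis $k\ge2$ is needed. Give cost $0$ to the edges $(i,i)$, cost $1$ to the edges $(i,i+1)$ with indices modulo $n$, and cost $n+1$ to all others. Then the identity and the cyclic shift form a $1$-list, and this remains so after ties are broken.

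Theorem 2 is weak for $k$ close to $n$, which is the range relevant to the blocker problem. For this range we use an auxiliary transportation problem. Let $n\ge2$ and let $c$ be tie-free. Each row supplies $n$ units. Column $1$ demands one unit, and every other column demands $n+1$ units. Supply and demand both total $n^2$. For $R\subseteq E$, let $P(R)$ be the problem of meeting the demands at minimum cost using only edges of $R$.

The support of a feasible flow is connected. Indeed, a component with $p$ rows and $q$ columns that misses column $1$ would satisfy $pn=q(n+1)$ and $q\le n-1$, which forces $p=q=0$. An acyclic support is therefore a spanning tree, and we call it a *basis*. These are the alternating bases of [2].

In a basis $B$, every column other than column $1$ has degree at least 2, since its demand exceeds the supply of a row. As $B$ has $2n-1$ edges, these degrees equal 2 and column $1$ has degree 1. Root $B$ at column $1$. Each column then has exactly one child, and the edges from columns to their children form an assignment $a^B$. The other edges join each column $j\ge2$ to its parent row, which we denote by $y^B_j$.

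Choose potentials with $u_i+v_j=c_{ij}$ on $B$. By Lemma 2, the reduced cost $c_{ij}-u_i-v_j$ is nonzero outside $B$. Let $S(B)$ be the set of edges of negative reduced cost. Passing to reduced costs changes the cost of all assignments by the same amount, and likewise for all feasible flows. This gives two properties.

1. The assignment $a^B$ is the minimum cost assignment of $G-S(B)$.
2. The flow on $B$ is optimal for $P(R)$ if and only if $B\subseteq R$ and $R\cap S(B)=\emptyset$. In that case it is the only optimal flow.

For necessity in property 2, note that the flow is positive on all of $B$. An available edge of $S(B)$ would therefore allow an improving push around its fundamental cycle.

The next lemma is a special case of the count of bases by number of violated constraints, due to Clarkson [5] and to Gärtner and Welzl [8]. We include the sampling proof.

**Lemma 4** *For $0\le k\le n-2$, exactly $\binom{2n+k-1}{k}$ bases satisfy $|S(B)|\le k$.*

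**Proof:** We first check that $P(E\setminus S)$ is feasible when $|S|\le n-2$. By Hall's theorem with supplies and demands, it suffices that each set $J$ of columns has demand at most $n|\Gamma(J)|$, where $\Gamma(J)$ is its neighbourhood in $G-S$. This holds for $|J|=n$, because no row is isolated. If $1\le|J|\le n-1$, then $|\Gamma(J)|\le|J|$ would require at least $|J|(n-|J|)\ge n-1$ deletions. Hence $n|\Gamma(J)|\ge n(|J|+1)\ge(n+1)|J|$.

Now form $R$ by deleting each edge independently with probability $z$. A feasible transportation problem has an optimal flow with acyclic support. So exactly one basis is optimal when $P(R)$ is feasible, and none otherwise. By property 2,

$$\sum_B z^{|S(B)|}(1-z)^{2n-1}=\Pr[P(R)\text{ is feasible}].$$

By the first paragraph, the right side is a polynomial congruent to $1$ modulo $z^{n-1}$. Dividing by $(1-z)^{2n-1}$ shows that exactly $\binom{2n+j-2}{j}$ bases have $|S(B)|=j$, for each $j\le n-2$. Summing over $j\le k$ gives the result. □

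**Lemma 5** *For every assignment $a$, at most $\binom{n+k-1}{k}$ bases satisfy $a^B=a$ and $|S(B)|\le k$.*

**Proof:** List these bases as $B_1,\dots,B_m$ by nondecreasing cost of their flows, and define

$$p_s(y_2,\dots,y_n)=\prod_{(i,j)\in S(B_s),\ j\ge2}(y_j-i).$$

Since $B_s$ is disjoint from $S(B_s)$, we have $p_s(y^{B_s})\ne0$.

Let $r<s$. The flow on $B_s$ is the unique optimum of $P(E\setminus S(B_s))$, and the flow on $B_r$ costs no more. So $B_r$ contains an edge of $S(B_s)$. This edge is not in $a$, because $a\subseteq B_s$. It is therefore of the form $(y^{B_r}_j,j)$ with $j\ge2$, and $p_s(y^{B_r})=0$.

By the triangular criterion, $p_1,\dots,p_m$ are linearly independent. They lie in the space of polynomials of degree at most $k$ in $n-1$ variables, whose dimension is $\binom{n+k-1}{k}$. □

**Theorem 3** *If $c$ is tie-free and $0\le k\le n-2$, then*

$$N_k(c)\ \ge\ \binom{2n+k-1}{k}\Big/\binom{n+k-1}{k}\ \ge\ (3/2)^k .$$

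*In particular, $N_{n-1}(c)=\Omega((27/16)^n)$ for all tie-free costs.*

**Proof:** By property 1, a $k$-list contains $a^B$ whenever $|S(B)|\le k$. Lemmas 4 and 5 then give the first inequality. The quotient equals $\prod_{i=1}^k\bigl(1+\frac{n}{n-1+i}\bigr)$, and each factor is at least $3/2$. For $k=n-2$, Stirling's formula shows that the numerator is $\Theta((27/4)^n/\sqrt n)$ and the denominator is $\Theta(4^n/\sqrt n)$. □

## 4 Exact resolution

We show in this section that Theorem 1 is best possible, and then apply the bounds to exact methods. Two lemmas are needed. The first is classical: its spanning monomials are those of Artin's basis [1].

**Lemma 6** *The functions $a\mapsto p(a(1),\dots,a(n))$ on assignments, where $p$ is a real polynomial of degree at most $k$, form a space of dimension at most $I(n,k)$.*

**Proof:** Put $f_1(x_1)=\prod_{j=1}^n(x_1-j)$ and, for $i<n$,

$$f_{i+1}(x_1,\dots,x_{i+1})=\frac{f_i(x_1,\dots,x_{i-1},x_{i+1})-f_i(x_1,\dots,x_{i-1},x_i)}{x_{i+1}-x_i}.$$

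By induction, $f_i$ is a polynomial of total degree $n-i+1$ in which $x_i^{n-i+1}$ has coefficient 1. Also by induction, it vanishes whenever $x_1,\dots,x_i$ are distinct elements of $\{1,\dots,n\}$.

Consider a monomial $x_1^{d_1}\cdots x_n^{d_n}$ with $d_i>n-i$ for some $i$. Replacing one factor $x_i^{n-i+1}$ by $x_i^{n-i+1}-f_i$ does not change its values on assignments. Each resulting monomial has no larger total degree, and a lexicographically smaller vector $(d_n,\dots,d_1)$. Repeating this step therefore terminates. So the space is spanned by the monomials with $d_i\le n-i$ for all $i$ and $\sum_i d_i\le k$. By (1), there are $I(n,k)$ of them. □

The second lemma is the exact form of the skew Bollobás theorem for assignments.

**Lemma 7** *Let $a_1,\dots,a_m$ be assignments, and let $S_1,\dots,S_m$ be sets of at most $k$ edges. If $a_s$ avoids $S_s$ for all $s$, and $a_r$ meets $S_s$ for all $r<s$, then $m\le I(n,k)$.*

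**Proof:** The function $p_s(a)=\prod_{(i,j)\in S_s}(a(i)-j)$ vanishes exactly when $a$ meets $S_s$. These $m$ functions are independent by the triangular criterion, and they lie in the space of Lemma 6. □

**Theorem 4** *For all $n\ge1$ and $k\ge0$, the maximum of $N_k(c)$ over all costs $c$ is exactly $I(n,k)$.*

**Proof:** Order the assignments by nondecreasing cost, breaking ties in any fixed way. For each $S$ with $|S|\le k$ and $val(S)<\infty$, select the first assignment that avoids $S$. The selected assignments $a_1,\dots,a_m$, written in this order, form a $k$-list. If $S_s$ is a set for which $a_s$ was selected, then $a_1,\dots,a_{s-1}$ all meet $S_s$. Lemma 7 gives $m\le I(n,k)$, and Theorem 1 shows that $c^*$ attains this bound. □

For $k\le n-1$, Lemma 1 shows that the general bound $\binom{n+k}{k}$ is thus tight for assignments within a factor 4. The worst case also has the same order of exponent as every tie-free instance.

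**Corollary 1** *If $c$ is tie-free and $2\le k\le n-1$, then $\log N_k(c)=\Theta(k\log(2n/k))$, with absolute constants.*

**Proof:** Theorem 4 and Lemma 1 give $N_k(c)\le(2en/k)^k$. Theorem 2 gives $\log N_k(c)\ge\frac k9\log\frac nk$. Theorem 3, applied to $k-1$, gives $\log N_k(c)\ge\frac k2\log\frac32$. Averaging the last two inequalities completes the proof. □

The count $I(n,k)$ is achieved by the covering decomposition that Israeli and Wood [11] introduced for shortest paths. Start with $L=\emptyset$. While some set $S$ of at most $k$ edges meets every member of $L$, choose such a set and add a minimum cost assignment of $G-S$ to $L$.

**Theorem 5** *For $k\le n-1$, this procedure solves $k$ Most Vital Edges Assignment after computing at most $I(n,k)$ assignments, and some run on $c^*$ computes exactly this number. A variant solves Min Edge Blocker Assignment after computing at most $I(n,n-1)$ assignments.*

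**Proof:** The successive sets and assignments satisfy the hypotheses of Lemma 7, which bounds the number of iterations. At the end, every set of $k$ edges is avoided by a member of $L$. Its value is therefore at most the largest value among the chosen sets. The best chosen set, completed to $k$ edges, is thus optimal.

On $c^*$, Lemma 3 allows the procedure to choose the sets $D(a)$ in lexicographic order of $a$, for all $a$ with at most $k$ inversions.

For the blocker problem, take $k=n-1$, always choose $S$ of minimum size, and stop as soon as $val(S)\ge U$. Until then all members of $L$ cost less than $U$, so every feasible solution meets them all. The set at which we stop is therefore optimal. If the loop ends without such a set, no $n-1$ edges suffice and a whole row is optimal. □

Theorem 5 does not bound the time spent choosing the sets $S$.

We consider next two ways in which one might hope to use fewer assignments. The first is to fix the threshold. A *covering formulation* for $(c,U)$ is a set $L$ of assignments of cost less than $U$ such that every $S$ with $|S|\le n-1$ and $val(S)<U$ is avoided by a member of $L$. The constraints $\sum_{e\in a}x_e\ge1$, for $a\in L$, then select exactly the feasible solutions among the sets of fewer than $n$ edges.

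**Theorem 6** *Every instance of Min Edge Blocker Assignment has a covering formulation with at most $I(n,n-1)$ constraints. For every $\epsilon\in(0,1)$ there is a constant $W$ such that, for all large $n$, some instance with integer costs in $[0,W]$ needs at least $(4-\epsilon)^n$ constraints.*

**Proof:** For the upper bound, take the members of cost less than $U$ in a shortest $(n-1)$-list.

For the lower bound, use Lemma 1 to choose $b\ge2$ with $I(b,b-1)\ge(4-\epsilon/2)^b$, and put $W=b^b$. Place along the diagonal $m=\lfloor n/b\rfloor$ square blocks of order $b$, followed by $n-mb$ blocks of order 1. Inside each block use the costs $c^*$ of its order, so that every assignment of the block costs less than $W$. Give cost $W$ to all edges outside the blocks.

Let $\mathcal A$ be the set of assignments that stay inside the blocks and have at most $b-1$ inversions in each. For $a\in\mathcal A$, the set $D(a)$ is the union of the diagrams of the blocks, so $|D(a)|\le m(b-1)\le n-1$.

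We claim that $a$ is the only minimum cost assignment of $G-D(a)$. Let $a'$ avoid $D(a)$, and consider the rows of one block. If $a'$ sends one of them outside the block, these rows cost at least $W$ under $a'$, which is more than under $a$. Otherwise, by Lemma 3, they cost at least as much as under $a$, with equality only if $a'$ and $a$ agree on the block. Summing over the blocks proves the claim.

The members of $\mathcal A$ have integer costs in $[0,mW)$. Hence some cost $C$ is shared by at least

$$\frac{I(b,b-1)^m}{mW}\ \ge\ \frac{(4-\epsilon/2)^{n-b}}{nW}$$

of them, which is at least $(4-\epsilon)^n$ for large $n$. Set $U=C+1$. Each such $a$ is the only assignment of cost less than $U$ that avoids $D(a)$. It therefore belongs to every covering formulation. □

The second way is to prune, giving optimal replacements only where they matter. A *certificate* for $(c,k)$ is a set of assignments, each costing at most the optimum value of $k$ Most Vital Edges Assignment, such that every set of $k$ edges is avoided by one of them. Any method that dismisses a set of edges only by exhibiting a sufficiently cheap assignment avoiding it must build a certificate. A shortest $k$-list is a certificate, so $I(n,k)$ assignments always suffice.

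**Theorem 7** *Let $2\le k\le n-1$, and let $c_{ii}=0$ and $c_{ij}=1$ for $i\ne j$. Every certificate for $(c,k)$ has at least $\binom nk$ members.*

**Proof:** We first show that $val(S)\le k$ whenever $|S|=k$. Choose a set $X$ of $k$ indices containing every $i$ with $(i,i)\in S$. If $X\times X$ has a perfect matching avoiding $S$, then completing it by diagonal edges gives an assignment of cost at most $k$ that avoids $S$.

Otherwise, by Hall's theorem, $S$ contains a $p\times q$ rectangle of $X\times X$ with $p,q\ge1$ and $p+q=k+1$. Since $pq=k+(p-1)(q-1)\le k$, the set $S$ is a whole row or column of $X\times X$. It then contains a single diagonal edge $(i,i)$. The transposition of $i$ with an index outside $X$ avoids $S$ and costs $2\le k$.

All members of a certificate thus cost at most $k$. Such an assignment avoids at most one of the $\binom nk$ sets of $k$ diagonal edges, and each of these sets must be avoided. □

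For $2\le k=o(\sqrt n)$ we have $\binom nk\sim\binom{n+k-1}{k}$, so in this range pruning saves nothing asymptotically in the worst case. For $k=\lfloor n/2\rfloor$ and $U=k+1$, Theorem 7 shows that $\Omega(2^n/\sqrt n)$ covering constraints are needed just to prove that a blocker has more than $k$ edges.

## 5 Conclusions

The $1+n+\dots+n^k$ assignments computed by the search tree of [3] can be replaced by $I(n,k)$ assignments, and no shorter list works for all costs. At the depth $k=n-1$ used for the blocker problem, this lowers the count from about $n^{n-1}$ to $\Theta(4^n/\sqrt n)$. Among tie-free instances with $2\le k\le n-1$, the choice of costs changes the logarithm of the shortest list length by only a constant factor.

Two gaps remain. For fixed $k\ge2$, the minimum of $N_k(c)$ over tie-free costs is $\Omega(n^{\lfloor k/2\rfloor/3})$, but we have not determined its exact exponent. For certificates, the worst-case size over all $k\le n-1$ lies between $\Omega(2^n/\sqrt n)$ and $O(4^n/\sqrt n)$, and the correct base is open.
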